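# Near-linear time lower bounds and approximation guarantees for material placement at the mixed-model moving assembly line

Claude

*Autonomous unpublished manuscript*

**Abstract** At a moving assembly line, the time that a worker spends fetching parts depends on where the material boxes stand. Sedding (2024) studies the placement of $n$ boxes that minimizes the average makespan of a model mix. That work proves strong NP-hardness and solves a Lagrangian relaxation, for given multipliers, in $\mathcal O(n^2)$ time. We solve the same relaxation in $\mathcal O(n\log n)$ time, which is optimal for algebraic computation trees, and we find optimal multipliers in polynomial time. We then determine the quality of the bound. Let $N$ be the largest number of jobs of a model, and $b$ the walking time slope for boxes behind the worker. If the placement area does not begin upstream of the worker's starting point, then the best Lagrangian bound is within a factor $2(1+b)^{N-1}$ of the optimum, and a factor $4(1+b)^{N-1}$ is reached in $\mathcal O(n\log n)$ time. Both bounds come with a placement of the same quality. For fixed positive slopes and a variable number of models, no polynomial time method reaches $(1+b)^N/N^{\varepsilon}$ unless P = NP. If $bN$ is bounded, the gap can be closed in polynomial time up to any fixed fraction of the line side length.

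**Keywords** Scheduling · Moving assembly line · Material placement · Lagrangian relaxation · Approximation

## 1 Introduction

Workers at a car assembly line repeatedly leave the workpiece to fetch parts. At one manufacturer, this accounts for 10–15% of production time (Scholl et al., 2013). The workpiece keeps moving, so the length of a walk depends on when it begins, and thereby on all earlier walks. Planners can influence these walks through the order of the material boxes along the line.

Klampfl et al. (2006) optimize box positions heuristically by nonlinear programming. Sedding (2020a) describes walking time by a V-shaped function and shows that placement is strongly NP-hard for one product model. Sedding (2024), with preliminary versions in Sedding (2020c, 2021), treats a mix of models. Its Theorem 1 extends the hardness to any number of models. Its central result, Theorem 2, solves a Lagrangian relaxation in $\mathcal O(n^2)$ time, which supplies the lower bound for a branch and bound search. The multipliers are adjusted by a limited number of subgradient steps. We know of no faster algorithm for this relaxation, and of no performance guarantee for a polynomial time bound or placement method.

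Guarantees are known for the related task of sequencing uniformly deteriorating jobs with release times. There, simple greedy rules can lose an exponential factor, but a better rule has a ratio independent of the number of jobs (Gkikas et al., 2023). We will see that no such rule exists for box placement, unless P = NP.

Let $a$ and $b$ be the two walking time slopes, $[V,W)$ the placement interval, $N$ the largest number of jobs of a model, and $\Gamma=(1+b)^N$. Our results are as follows.

- For fixed $a,b>0$, it is NP-hard to estimate the optimum within a factor $\Gamma/N^\varepsilon$ if the number of models is part of the input, and within $(1+b)^{N-N^\varepsilon}$ for each fixed number of models (Theorem 1, Sect. 3).
- Our main result solves the Lagrangian problem of Sedding (2024) in $\mathcal O(n\log n)$ time, for every partial solution and all multipliers. No algebraic computation tree is asymptotically faster (Theorem 2, Sect. 5.2).
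- Optimal multipliers are obtained from a linear program with $\mathcal O(n^2)$ variables. For $V\ge0$, they give a bound and a placement within a factor $2(1+b)^{N-1}$ of each other. For fixed $a,b>0$, this analysis is tight up to a constant (Theorem 3, Sect. 5.3).
- For $V\ge 0$, explicit multipliers give the factor $4(1+b)^{N-1}$ in $\mathcal O(n\log n)$ total time (Theorem 4, Sect. 5.4). By the first item, no polynomial time bound can improve this worst case by a power of $N$.
- For any $V$, a bound and a placement that differ by at most $\varepsilon(W-V)$ are found in polynomial time if $\Gamma/\varepsilon$ is bounded (Theorem 5, Sect. 6).

Running times count arithmetic operations and comparisons. All computed numbers have polynomial encoding length.

## 2 Modeling

This section recalls the problem of Sedding (2024) and collects estimates for later use.

### 2.1 Optimization problem

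**Definition 1** An instance of $\mathscr Pm$ consists of

- rational slopes $0\le a\le1$ and $b\ge0$,
- a set $I$ of $m$ models, with rational production rates $r_i\ge0$ that sum to one,
- for each model $i$, a fixed sequence of jobs $(i,1),\dots,(i,n_i)$; the set of all $n$ jobs is $J$,
- for each job $x\in J$, a rational assembly time $\ell_x\ge0$ and a box of positive integer width $w_x$,
- a rational start $V$ of the placement interval, which ends at $W=V+\sum_{x\in J}w_x$.

A *placement* arranges the boxes in $[V,W)$ without gaps or overlaps. Let $\pi_x$ be the left edge of box $x$. If job $x$ starts at time $t$, its walking time is $f_x(t)=\max\{a(\pi_x-t),\,b(t-\pi_x)\}$, and it completes at

$$C_x(t)=t+\ell_x+f_x(t)=\ell_x+\max\{(1-a)t+a\pi_x,\ (1+b)t-b\pi_x\}.\tag{1}$$

**Definition 2** (Problem $\mathscr Pm$) Let $t_{i,1}=0$ and $t_{i,j+1}=C_{i,j}(t_{i,j})$. The makespan of model $i$ is $C_i^{\max}(\pi)=t_{i,n_i+1}$. Find a placement that minimizes $\phi(\pi)=\sum_{i\in I}r_iC_i^{\max}(\pi)$.

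These formulas define $\phi(\pi)$ for every real vector $\pi$.

**Definition 3** A *partial solution* places the boxes of some *fixed* jobs so that they fill $[V,F)$. A *completion* adds the boxes of the remaining *open* jobs $J_{\mathrm O}$ in $[F,W)$. The least objective value of a completion is $\phi^*$.

Unless a partial solution is specified, all jobs are open. We write $A_i=\sum_j\ell_{i,j}$, $\mu=\min\{a,b\}\le 1$, $N=\max_i n_i$, $\Gamma=(1+b)^N$, and $w(S)=\sum_{x\in S}w_x$.

### 2.2 Makespan estimates

The following facts are immediate from (1).

**Property 1**

(a) $C_x$ is nondecreasing. In particular, $t\le\pi_x$ implies $C_x(t)\le\pi_x+\ell_x$.

(b) If $\pi_x\le W\le t$, then $C_x(t)-W\ge(1+b)(t-W)$.

(c) If $0\le\pi_x\le\tau$ and $t\le\tau$, then $C_x(t)\le(1+b)\tau+\ell_x$.

(d) $f_x(t)\ge\mu\,|t-\pi_x|$.

**Lemma 1** *If $|\pi_x-\pi'_x|\le\Delta$ for all $x\in J$, then $|\phi(\pi)-\phi(\pi')|\le2\Gamma\Delta$.*

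*Proof* Fix a model, and let $e_j$ be the absolute difference between the two values of $t_{i,j}$. Then $e_1=0$ and, by (1),
$$e_{j+1}\le\max\{(1-a)e_j+a\Delta,\ (1+b)e_j+b\Delta\}.$$
Induction gives $e_j\le(2(1+b)^{j-1}-1)\Delta$. The claim follows because the rates sum to one. □

Let $C_i^0(\pi)$ be the makespan of model $i$ when $b$ is replaced by zero.

**Lemma 2** *Let $\pi\ge0$.*

(a) $C_i^0(\pi)\le C_i^{\max}(\pi)\le(1+b)^{N-1}C_i^0(\pi)$.

(b) *If $0\le\hat\pi\le2\pi$, then $C_i^0(\hat\pi)\le2C_i^0(\pi)$.*

(c) *For every $\tau\ge0$, we have $C_i^0(\pi)\le A_i+\tau+a\sum_j\max\{\pi_{i,j}-\tau,0\}$.*

*Proof* For $b=0$, a job maps its start time $s$ to $C^0_x(s)=\ell_x+\max\{(1-a)s+a\pi_x,\,s\}$.

(a) The first inequality follows from $C_x^0\le C_x$ and monotonicity. For the second, note that $C_x(0)=C^0_x(0)$, so the first job completes at the same time in both systems. Moreover, if $0\le t\le\beta s$ with $\beta\ge1$, then (1) gives $C_x(t)\le(1+b)\beta\,C_x^0(s)$. Apply this to the at most $N-1$ other jobs.

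(b) $C_x^0(s)$ is nondecreasing and positively homogeneous in $(s,\pi_x,\ell_x)$.

(c) Starting at time $\tau$ instead of $0$ does not decrease the makespan. Then no job starts before $\tau$, so job $x$ walks for at most $a\max\{\pi_x-\tau,0\}$. □

## 3 Computational complexity

The reduction in Sedding (2024) uses boxes with prescribed positions to separate the bins of a 3-Partition instance. That paper also notes, following Sedding (2020b), that delays grow geometrically once the worker has passed the boxes. We combine the two ideas. We append many narrow boxes, and we scale the bins so that these boxes can neither repair a bad packing nor absorb the resulting delay.

**Definition 4** (3-Partition) Given are integers $x_1,\dots,x_{3z}$ strictly between $B/4$ and $B/2$, with sum $zB$. Can they be divided into $z$ groups of sum $B$ each?

This problem is NP-complete even with unary numbers (Garey and Johnson, 1975). An algorithm *estimates $\phi^*$ within factor $\rho$* if it returns a number in $[\phi^*/\rho,\phi^*]$, or a placement of value at most $\rho\phi^*$.

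**Theorem 1** *Fix $0<a\le1$, $b>0$ and $\varepsilon>0$. Unless P = NP, no polynomial time algorithm estimates $\phi^*$*

(a) *within factor $\Gamma/N^\varepsilon$, if $m$ is part of the input;*

(b) *within factor $(1+b)^{N-N^\varepsilon}$, for any fixed $m\ge1$.*

*This holds even for $V=0$, equal rates, unary integer widths and assembly times, and $N$ above any given constant.*

*Proof* Take a 3-Partition instance and integers $m,k\ge1$. Set $V=0$, $r_i=1/m$, and
$$\nu=m(k+1),\qquad M=\lceil5\nu/\mu\rceil,\qquad T=zM(B+1),\qquad q=\lceil3z/m\rceil.$$
We create four kinds of jobs, three of which have a *target*.

- Each model has one *start job*, with width $1$ and target $0$.
- For $p=1,\dots,z$, there is a *separator* with width $M$ and target $(p-1)M(B+1)$.
- Each model has $k$ *tail jobs*, with width $1$ and target $T$.
- For each $x_j$, there is an *item job* with width $Mx_j$.

There are $\nu$ boxes of width one, and $W=T+\nu$. Distribute the separators and the item jobs so that each model receives at most $q$ of either kind. A model processes its start job, then its separators by increasing target, then its tail jobs, and then its item jobs. Hence $k<N\le k+2q+1$.

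The assembly time of a start job or separator is the target of the next job minus its own target. All other assembly times are zero. Thus, a separator or first tail job starts at its target plus the walking time of the preceding jobs of its model.

*Suppose that a partition exists.* Place all start boxes first. Then, for $p=1,\dots,z$, place separator $p$ followed by the item boxes of group $p$. Place the tail boxes last, those of each model in job order. Every separator stands at its target plus $m$, and all tail boxes stand at $T+m$ or later. So, up to the last tail job, consecutive jobs $x,y$ of a model satisfy $\pi_x+\ell_x\le\pi_y$.

By Property 1(a) and induction, none of these jobs starts later than its box position, and the last tail job completes by time $W$. Property 1(c), applied to the item jobs, gives
$$\phi^*\le Y:=(1+b)^qW.$$

*Suppose that no partition exists.* Consider any placement, and assume that every model walks for less than $2\nu$ in total before its first tail job. Then each separator starts less than $2\nu$ after its target. By Property 1(d), its box is less than $2\nu/\mu$ away from this start time.

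Remove the boxes of width one and close the gaps, which moves each other box by at most $\nu$. Now each separator's position is a multiple of $M$, and it differs from the target by less than $3\nu+2\nu/\mu\le M$. Hence it equals the target. The item boxes then fill $z$ spaces of width $MB$ exactly, a contradiction.

Therefore, some model starts its tail jobs at time $T+2\nu=W+\nu$ or later. Property 1(b) gives
$$\phi^*\ge Z:=(1+b)^k\nu/m.$$

*The gap.* From $M\le6\nu/\mu$ we obtain $W\le7\nu z(B+1)/\mu$. Together with $k-q\ge N-3q-1$, this yields
$$\frac ZY\ge\frac{\Gamma}{D},\qquad\text{where}\quad D=\frac{7mz(B+1)(1+b)^{3q+1}}{\mu}.$$
Note that $D$ does not depend on $k$. For (a), take $m=z$. Then $q=3$, and some $k$ polynomial in $zB$ satisfies $k^\varepsilon>D$. For (b), $\log D$ is polynomially bounded, so some $k$ polynomial in $zB$ satisfies $(1+b)^{k^\varepsilon}>D$.

In both cases, the instance has polynomial unary size and $Z/Y$ exceeds the stated factor. An estimate would thus decide 3-Partition. Increasing $k$ makes $N$ as large as desired. □

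## 4 Mathematical programming

We next describe a linear program that will turn out to yield the best Lagrangian bound. Given a partial solution, let $Q$ be the convex hull of the position vectors of its completions. Up to translation, this is the single machine scheduling polytope. The following facts about it are known (Queyranne, 1993; Queyranne and Schulz, 1994; see also Hoeksma et al., 2016). We include the short argument.

**Lemma 3** *$Q$ consists of the vectors that agree with the fixed positions and satisfy*
$$\pi_x=F+\sum_{y\in J_{\mathrm O}\setminus\{x\}}w_yu_{y,x},\qquad x\in J_{\mathrm O},\tag{2}$$
*for some $u\ge0$ with $u_{x,y}+u_{y,x}=1$ for all distinct $x,y\in J_{\mathrm O}$. Every $\pi\in Q$ and $S\subseteq J_{\mathrm O}$ satisfy*
$$\sum_{x\in S}w_x\left(\pi_x-F+\frac{w_x}2\right)\ge\frac{w(S)^2}2.\tag{3}$$

*Proof* Every completion has the form (2) with binary $u$. In a linear function $\sum_x\gamma_x\pi_x$, the pair $\{x,y\}$ contributes $\gamma_xw_yu_{y,x}+\gamma_yw_xu_{x,y}$. Sequencing by nonincreasing $\gamma_x/w_x$, which is the rule of Smith (1956), minimizes all these contributions at once. So every linear function has the same minimum on both polytopes, and they coincide. Finally, (2) gives $\sum_{x\in S}w_x(\pi_x-F)\ge\sum_{\{x,y\}\subseteq S}w_xw_y$, which is (3). □

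Introduce a walking time variable $\omega_x$ for each job. In the programs below, $t_{i,j}$ abbreviates $\sum_{k<j}(\ell_{i,k}+\omega_{i,k})$. Let $\phi_{\mathrm{LP}}$ be the optimum of

$$\text{minimize}\quad\sum_{(i,j)\in J}r_i(\ell_{i,j}+\omega_{i,j})\tag{4a}$$
$$\text{subject to}\quad\omega_x\ge a(\pi_x-t_x),\qquad\omega_x\ge b(t_x-\pi_x),\qquad x\in J,\tag{4b}$$
$$\pi\in Q.\tag{4c}$$

By Lemma 3, this is a linear program with $\mathcal O(n^2)$ variables and constraints. We round it by the ordering technique familiar from completion time scheduling (Hall et al., 1997).

**Lemma 4** *We have $\phi_{\mathrm{LP}}=\min_{\pi\in Q}\phi(\pi)$. If $V\ge0$, a completion $\hat\pi$ with $\phi(\hat\pi)\le2(1+b)^{N-1}\phi_{\mathrm{LP}}$ can be found in polynomial time.*

*Proof* For fixed $\pi$, constraints (4b) state that $t_{i,j+1}\ge C_{i,j}(t_{i,j})$. By Property 1(a), equality throughout is optimal. This proves the first claim.

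Now let $\pi$ be optimal, and obtain $\hat\pi$ by sequencing the open boxes by nondecreasing $\pi_x+w_x/2$. Let $S$ consist of $x$ and the open boxes before it. Then (3) implies $\pi_x-F+w_x/2\ge w(S)/2$. Hence
$$\hat\pi_x-F=w(S)-w_x\le2(\pi_x-F).$$
As $F\ge V\ge0$, we have $0\le\hat\pi\le2\pi$. Lemma 2(a) and (b) finish the proof. □

## 5 Lower bound

We first restate the relaxation of Sedding (2024). Then we solve it for given multipliers, and afterwards we choose the multipliers.

### 5.1 Lagrangian relaxation

Let $L=(\lambda_x,\lambda'_x)_{x\in J}\ge0$ be multipliers for constraints (4b). The *Lagrangian problem* asks for the minimum $\phi^*_{\mathrm{Lagr}}(L)$ of
$$\sum_{(i,j)\in J}r_i(\ell_{i,j}+\omega_{i,j})+\sum_{x\in J}\Big(\lambda_x\big(a(\pi_x-t_x)-\omega_x\big)+\lambda'_x\big(b(t_x-\pi_x)-\omega_x\big)\Big)\tag{5}$$
over all completions $\pi$ and all $\omega$ with
$$0\le\omega_x\le\max\{a(W-1-t_x),\ b(t_x-V)\},\qquad x\in J.\tag{6}$$

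Define
$$\gamma_x=a\lambda_x-b\lambda'_x,\qquad\zeta_{i,j}=r_i-\sum_{k>j}\gamma_{i,k},\qquad\theta_x=\zeta_x-\lambda_x-\lambda'_x.$$
These coefficients are computed in linear time, and (5) becomes
$$\sum_{x\in J}\zeta_x\ell_x+\underbrace{\sum_{x\in J}\theta_x\omega_x}_{\Omega}+\underbrace{\sum_{x\in J}\gamma_x\pi_x}_{\Pi}.\tag{7}$$

As observed in Sedding (2024), $\Omega$ and $\Pi$ can be minimized separately. Smith's rule minimizes $\Pi$ in $\mathcal O(n\log n)$ time. The quadratic running time in that paper stems from $\Omega$.

### 5.2 Optimizing walking time values

The minimization of $\Omega$ splits by model, so we fix a model and omit its index. Let
$$g(t)=\max\{(1-a)t+a(W-1),\ (1+b)t-bV\}.$$
This function is convex and nondecreasing. It satisfies $g(t)\ge t$ because $V\le W-1$. Constraint (6) reads $t_j\le t_j+\omega_j\le g(t_j)$, which in general defines a nonconvex set.

Our dynamic program splits a convex curve at its minimum and moves the right part. Agarwal et al. (2010) use this approach for Lipschitz isotonic regression, a convex problem with a constant step bound, and introduce trees of affine maps for it. Here, the step bound depends on the state and convexity is lost. We therefore show that the lower convex hull of the states still carries all required information, and we restore convexity after each step.

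Let $S_j$ be the set of pairs $(t_j,\sum_{k<j}\theta_k\omega_k)$ attainable under (6). We call the coordinates of a point its *time* and its *height*. We seek the least height in $S_{n_i+1}$. With
$$E(S)=\{(s,c):(t,c)\in S,\ t\le s\le g(t)\},$$
$$G_j(t,c)=(t,\,c-\theta_jt),\qquad H_j(s,c)=(s+\ell_j,\,c+\theta_js),$$
we have
$$S_1=\{(0,0)\},\qquad S_{j+1}=H_j\big(E(G_j(S_j))\big).\tag{8}$$

Let $S^\uparrow$ be the set of points on or vertically above the convex hull of $S$. A *chain* is a finite list of points with strictly increasing times and strictly increasing slopes between consecutive points. A chain $P$ *represents* $S$ if $P\subseteq S$ and $P^\uparrow=S^\uparrow$. In this case, $P$ contains a lowest point of $S$. The maps $G_j$ and $H_j$ turn representing chains into representing chains, so only $E$ needs attention.

**Lemma 5** *Let the chain $p_1,\dots,p_q$ with $p_k=(\tau_k,c_k)$ represent $S$, and let $p_h$ be its first lowest point. Set $p'_k=(g(\tau_k),c_k)$. Then the list*
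$$R=(p_1,\dots,p_h,p'_h,\dots,p'_q)$$
*has nondecreasing times and satisfies $R\subseteq E(S)$ and $R^\uparrow=E(S)^\uparrow$.*

*Proof* The order of the times and $R\subseteq E(S)$ follow because $g$ is nondecreasing and $g(t)\ge t$. It remains to show $E(S)\subseteq R^\uparrow$.

First, all $p_k$ and $p'_k$ lie in $R^\uparrow$. For $k>h$, we have $\tau_h\le\tau_k\le g(\tau_k)$ and $c_k\ge c_h$. So $p_k$ lies on or above the segment from $p_h$ to $p'_k$. For $k<h$, we have $\tau_k\le g(\tau_k)\le g(\tau_h)$ and $c_k\ge c_h$. So $p'_k$ lies on or above the segment from $p_k$ to $p'_h$.

Now let $(t,c)\in S$ and $t\le s\le g(t)$. There are convex coefficients $\alpha_k$ with $t=\sum_k\alpha_k\tau_k$ and $c\ge\sum_k\alpha_kc_k$. Since $g$ is convex,
$$\sum_k\alpha_k\tau_k\le s\le\sum_k\alpha_kg(\tau_k).$$
Thus $(s,c)$ lies on or above the horizontal segment from $\sum_k\alpha_kp_k$ to $\sum_k\alpha_kp'_k$. Both ends belong to $R^\uparrow$, hence so does $(s,c)$. □

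The list $R$ has only one more point than the chain. It remains to turn it into a chain without visiting all of its points.

**Lemma 6** *Walking time values that minimize $\Omega$ subject to (6) are found in $\mathcal O(n\log n)$ time.*

*Proof* For each model, we maintain a chain that represents $S_j$, following (8).

*One step.* Apply $G_j$, find $p_h$, and record its time $d_j$. The first affine piece of $g$ attains the maximum on an initial segment of $p_h,\dots,p_q$, and the second piece attains it on the rest. Hence $R$ is a concatenation of at most three lists: $p_1,\dots,p_h$ and the images of these two segments.

Each image arises from a part of a chain by an affine map of the time coordinate. If this map has positive slope, the image is a chain. The only other case is the first piece with $a=1$. Then all image points have the same time, and we keep only the first, which is lowest.

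We join the three chains by the usual merging of convex hulls (Preparata and Hong, 1977). If the two points at a junction have equal time, delete the higher one, or either one in a tie. Then, as long as one of the two points at the junction lies on or above the segment between its neighbors, delete it. No deletion changes $R^\uparrow$. At the end, the slopes increase strictly at the junction, and they already did so elsewhere. By Lemma 5, the resulting chain represents $E(G_j(S_j))$. Applying $H_j$ completes the step.

*Implementation.* Store a chain in the leaves of a balanced search tree that supports splitting and joining in logarithmic time (Tarjan, 1983). Each node holds the first and last point of its subtree, and an affine map still to be applied to its children. This map is passed down whenever the node is visited or restructured. An affine map is then applied to a whole tree in constant time.

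To find $p_h$, descend from the root. Go left if the last point of the left child is not higher than the first point of the right child, and go right otherwise. This is correct because the slopes increase. The boundary between the two pieces of $g$ is found by a search on time.

A step thus takes $\mathcal O(1)$ tree operations, plus $\mathcal O(1)$ for each deletion during merging. Each step creates one point, so a model causes at most $n_i+1$ deletions. The total time over all models is $\mathcal O(n\log n)$.

*Recovering the solution.* Start with a lowest point of the last chain. Suppose that the current point, in the chain for $S_{j+1}$, has time $t_{j+1}$, and let $s=t_{j+1}-\ell_j$. The point stems from a lowest point of $R$ with time $s$.

If $s\le d_j$, this is some $p_k$ with $k\le h$, and we set $t_j=s$. Otherwise, it is some $p'_k$ with $k\ge h$. If $s=g(d_j)$, it is $p'_h$, and we set $t_j=d_j$. If $s>g(d_j)$, then $g(t_j)=s$ has a unique solution because $g$ is convex and nondecreasing. In each case, $t_j$ identifies the preceding chain point, and $\omega_j=s-t_j$. This takes constant time per job. □

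For the matching lower bound, we use the theorem of Ben-Or (1983): an algebraic computation tree that decides membership in a subset of $\mathbb R^n$ with $D$ connected components has depth at least $c_1\log D-c_2n$, for absolute constants $c_1,c_2>0$.

**Theorem 2** *For every partial solution and every $L\ge0$, the value $\phi^*_{\mathrm{Lagr}}(L)$ and an optimum solution are computed in $\mathcal O(n\log n)$ time. For any fixed slopes with $a>0$, an algebraic computation tree that computes this value from real multipliers needs depth at least a constant times $n\log n$, even for $m=1$.*

*Proof* The first claim follows from (7), Smith's rule, and Lemma 6.

For the second, take one model with unit widths, zero assembly times and $V=1$. The placements are the permutations of $(1,\dots,n)$. Given $v\in[0,n]^n$, set $\lambda_j=v_j/n^2$ and $\lambda'_j=0$. Then $\theta_j\ge1-\sum_k\lambda_k\ge0$, so the minimum of $\Omega$ is zero, and
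$$\phi^*_{\mathrm{Lagr}}(L)=\frac a{n^2}\min_\pi\sum_jv_j\pi_j.$$
From this value, $\mathcal O(n)$ further operations compute
$$\min_\pi\sum_j\big(v_j-(n+1-\pi_j)\big)^2=\sum_j\big(v_j^2-2(n+1)v_j+j^2\big)+2\min_\pi\sum_jv_j\pi_j.$$
This is zero exactly if $v$ is a permutation of $(1,\dots,n)$. Vectors outside $[0,n]^n$ are rejected in linear time. We have thus decided membership in a set with $n!$ components, and Ben-Or's theorem applies. □

*Remark 1* Our proof does not use the recurrence in Lemma 2 of Sedding (2024). As printed, it omits the indirect effects of later walking times. For example, take one model with $a>0$, $b=1$, $V=-3$, three unit boxes, zero assembly times, $\lambda=0$ and $\lambda'=(9/2,3,2)$. Then $\theta=(3/2,0,-1)$. The recurrence selects $\omega=(0,3,6)$ with $\Omega=-6$, whereas $\omega=(3,6,12)$ is feasible with $\Omega=-15/2$.

### 5.3 Optimizing multiplier values

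A Lagrangian dual optimizes over the convex hull of the retained constraints (Geoffrion, 1974). Here, the nonconvex constraints (6) can be dropped from this description altogether.

**Theorem 3** *For every partial solution, the following holds.*

(a) *$\max_{L\ge0}\phi^*_{\mathrm{Lagr}}(L)=\phi_{\mathrm{LP}}$. A maximizer with $\theta=0$ is found in polynomial time.*

(b) *If $V\ge0$, then $\phi_{\mathrm{LP}}\le\phi^*\le2(1+b)^{N-1}\phi_{\mathrm{LP}}$, and a completion that attains this guarantee is found in polynomial time.*

*Moreover, for all $a,b>0$ and $N\ge3$, the supremum of $\phi^*/\phi_{\mathrm{LP}}$ over instances with $m=1$ and $V=0$ is at least $\frac\mu4(1+b)^{N-3}$.*

*Proof* (a) Since (5) is linear in $\pi$, its minimum is unchanged if $\pi$ ranges over $Q$. Let $\pi\in Q$ minimize $\phi$, and let $\omega$ be its actual walking times. They satisfy (6) because $V\le\pi_x\le W-1$. They also satisfy (4b), so all multiplier terms in (5) are nonpositive. With Lemma 4, we obtain $\phi^*_{\mathrm{Lagr}}(L)\le\phi_{\mathrm{LP}}$ for every $L\ge0$.

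Conversely, let $L$ be the part of an optimal dual solution of (4) that belongs to (4b). By linear programming duality, the minimum of (5) over $\pi\in Q$ and unrestricted $\omega$ equals $\phi_{\mathrm{LP}}$. As it is finite, (7) forces $\theta=0$. Then (5) does not depend on $\omega$, and imposing (6) changes nothing.

(b) This is Lemma 4.

For the last claim, let $n=N$, and let $M>2n/\mu$ be an integer. Jobs $1$ and $2$ have assembly time $M$, and all others have assembly time zero. Box $n$ has width $2M$, and all others have width one. Thus $W=2M+n-1$.

Average the placements with box orders $(1,2,n,3,\dots,n-1)$ and $(1,n,2,3,\dots,n-1)$. This gives a point of $Q$ with $\pi_1=0$, $\pi_2=M+1$, and $\pi_j=2M+j-1$ for $3\le j<n$. By Property 1(a), job $n$ starts by time $W$. Property 1(c) gives $\phi_{\mathrm{LP}}\le(1+b)W$.

In any placement, however, $\pi_2\le n$ or $\pi_2\ge2M$. Also $t_2\ge M$. So either $t_2\ge3M/2$, or $|t_2-\pi_2|\ge M/2$. In both cases $t_3\ge2M+\mu M/2$, using Property 1(d) in the second. Property 1(b) now yields
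$$\phi^*\ge(1+b)^{n-2}(\mu M/2-n).$$
Let $M$ tend to infinity. □

### 5.4 Explicit multiplier values

At the price of a factor two in the guarantee, the linear program can be avoided. Lemma 2(c) resembles the threshold formula for a sum of largest values (Ogryczak and Tamir, 2003). It suggests spreading a unit of weight over the boxes of each model, with at most $a$ per box.

**Theorem 4** *For every partial solution with $V\ge0$, multipliers $L$, their bound, and a completion $\hat\pi$ with*
$$\phi^*_{\mathrm{Lagr}}(L)\le\phi^*\le\phi(\hat\pi)\le4(1+b)^{N-1}\phi^*_{\mathrm{Lagr}}(L)$$
*are computed in $\mathcal O(n\log n)$ time.*

*Proof* Only the last inequality needs proof. If $a=0$, take $L=0$ and any completion. The bound is then $\sum_ir_iA_i$, and $C_i^0=A_i$, so Lemma 2(a) suffices. Now let $a>0$. For each model $i$, we choose weights $0\le\kappa_x\le a$ with sum at most one.

*Case 1: the model has more than $1/a$ open jobs.* Its fixed jobs get weight zero. Its open jobs get $\kappa_x=\min\{a,w_x/\rho_i\}$, where $\rho_i>0$ is chosen so that the weights sum to one. Such a value exists by continuity, and it is found by scanning the sorted widths. Call an open box *narrow* if $\kappa_x<a$. At least one box is narrow.

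*Case 2: the model has at most $1/a$ open jobs.* These get weight $a$. Then go through the model's fixed boxes from right to left, and give each the largest weight that is still permitted.

Set $\lambda_{i,j}=r_i\kappa_{i,j}/(2a)$ and $\lambda'_{i,j}=0$. Then
$$\gamma_{i,j}=r_i\kappa_{i,j}/2,\qquad\zeta_{i,j}\ge r_i/2,\qquad\theta_{i,j}\ge0.$$
Obtain $\hat\pi$ by Smith's rule, breaking ties first by model and then by nondecreasing width. All of this takes $\mathcal O(n\log n)$ time. The pair of $\hat\pi$ and $\omega=0$ minimizes (7), so
$$\phi^*_{\mathrm{Lagr}}(L)\ge\frac12\sum_{i\in I}r_i\Big(A_i+\sum_j\kappa_{i,j}\hat\pi_{i,j}\Big).\tag{9}$$

We claim that each model with $r_i>0$ has a threshold $\tau\ge0$ with
$$\tau+a\sum_j\max\{\hat\pi_{i,j}-\tau,0\}\le2\sum_j\kappa_{i,j}\hat\pi_{i,j}.\tag{10}$$

In Case 2, take $\tau=0$ if all weights equal $a$. Otherwise, the weights sum to one. Then let $\tau$ be the position of the model's leftmost box of positive weight; all of its boxes further right have weight $a$. Either way, the left side of (10) equals $\sum_j\kappa_{i,j}\hat\pi_{i,j}$.

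In Case 1, let $S$ be the set of the model's narrow boxes. They share the ratio $\gamma_x/w_x=r_i/(2\rho_i)$. The model's other open boxes are wider and have no larger ratio. So the boxes of $S$ are consecutive, a widest one comes last, and the model's other open boxes follow later.

Let $s\ge0$ and $\tau$ be the positions of the first and last box of $S$, and let $\bar w$ be the width of the last. Then $\tau=s+w(S)-\bar w$, and
$$\sum_{x\in S}w_x\hat\pi_x=s\,w(S)+\frac12\Big(w(S)^2-\sum_{x\in S}w_x^2\Big)\ge w(S)\Big(s+\frac{w(S)-\bar w}2\Big)\ge\frac{w(S)\,\tau}2.$$
Dividing by $\rho_i$ gives $\tau\sum_{x\in S}\kappa_x\le2\sum_{x\in S}\kappa_x\hat\pi_x$.

The model's boxes to the right of $\tau$ are exactly its open boxes outside $S$, and these have weight $a$. Since the weights sum to one, the left side of (10) equals
$$\tau\sum_{x\in S}\kappa_x+\sum_{j:\,(i,j)\notin S}\kappa_{i,j}\hat\pi_{i,j}.$$
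This proves (10).

Finally, Lemma 2(a) and (c), together with (10), give
$$\phi(\hat\pi)\le(1+b)^{N-1}\sum_{i\in I}r_i\Big(A_i+2\sum_j\kappa_{i,j}\hat\pi_{i,j}\Big).$$
Comparison with (9) completes the proof. □

## 6 Approximation scheme

The slope $b$ is small if the worker is much faster than the conveyor. If $bN$ is bounded, then so is $\Gamma\le e^{bN}$, and Theorem 1 no longer rules out accurate bounds. We obtain them by dynamic programming over rounded loads, in the manner of Sahni (1976).

**Theorem 5** *Let $0<\varepsilon\le1$ and $K=\lceil6\Gamma/\varepsilon\rceil$. For every partial solution, with arbitrary $m$ and $V$, a number $LB$ and a completion $\hat\pi$ with*
$$LB\le\phi^*\le\phi(\hat\pi)\le LB+\varepsilon(W-F)$$
*are computed in $(nK)^{\mathcal O(K)}$ time.*

*Proof* We may assume $F<W$. Let $h=(W-F)/K$, and round each open width down to a multiple of $h/n$. This reduces the total width of any set of boxes by at most $h$.

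A *labeling* gives each open job a label $(k,e)$ with $k\in\{0,\dots,K-1\}$ and $e\in\{0,1\}$. Order the labels lexicographically, and let $P_{k,e}$ be the total rounded width of the boxes with a label smaller than $(k,e)$. The labeling is *admissible* if, for every $k$ that occurs, the label $(k,1)$ is used exactly once and
$$P_{k,0}\ge(k-1)h,\qquad P_{k,1}\le(k+1)h.$$
The *nominal position* of a box with label $(k,e)$ is $F+kh$. Fixed boxes keep their positions. Let $\psi$ be the least value of $\phi$ at the nominal positions of an admissible labeling.

*From a completion to a labeling.* Give box $x$ the index $k=\lfloor(\pi_x-F)/h\rfloor$. Set $e=1$ for the last box of each index and $e=0$ otherwise. The unrounded width before the first box of index $k$ is at least $kh$, and that before the last is less than $(k+1)h$. So the labeling is admissible. Nominal and actual positions differ by at most $h$, and Lemma 1 gives $\psi\le\phi^*+2\Gamma h$.

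*From a labeling to a completion.* Sequence the open boxes by label. A box of index $k$ stands at $F+P_{k,0}\ge F+(k-1)h$ or later. It stands no later than the box labeled $(k,1)$, whose position is at most $F+P_{k,1}+h\le F+(k+2)h$. So it is within $2h$ of its nominal position. By Lemma 1, an optimal labeling yields a completion with $\phi(\hat\pi)\le\psi+4\Gamma h$.

Hence $LB=\psi-2\Gamma h$ has the stated properties, because $6\Gamma h\le\varepsilon(W-F)$.

*Computing $\psi$.* The *profile* of a set of labeled jobs lists, for each label, the number of jobs and their total rounded width. There are at most $((n+1)(nK+1))^{2K}$ profiles. Profiles add over disjoint sets, and the profile of all open jobs determines admissibility.

For each model, process the jobs in sequence and try all labels for each open job. For each profile of the jobs so far, keep only the least completion time under nominal positions. This is valid by Property 1(a). Then combine the models one at a time, and keep the least weighted sum of makespans for each total profile. The best admissible profile gives $\psi$, and backtracking gives its labeling. The running time is polynomial in $n$, $K$ and the number of profiles. □

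This is a polynomial time approximation scheme on every class of instances in which $bN$ and $(W-V)/\phi^*$ are bounded. The second condition holds, for example, if the average assembly time $\sum_ir_iA_i$ is at least a constant fraction of $W-V$.

*Remark 2* The running time cannot be polynomial in $\Gamma$ and the input size unless P = NP, even for $\varepsilon=1/2$. In the proof of Theorem 1 with $m=z$, some $k=\mathcal O(\log(zB))$ already gives $Z\ge2Y$, and thus $Z-Y\ge W$. For this $k$, the value $\Gamma$ is polynomially bounded.

## 7 Conclusion

The Lagrangian bound for mixed-model box placement can be evaluated in $\mathcal O(n\log n)$ time, and algebraic computation trees cannot do better. Its optimal multipliers come from a compact linear program. For $V\ge0$ and fixed positive slopes, the worst-case ratio of the best Lagrangian bound is $\Theta((1+b)^N)$, and explicit multipliers reach this order without any iteration. With a variable number of models, no polynomial time bound is better by a power of $N$ unless P = NP. If $bN$ is bounded, the gap can be reduced to any fixed fraction of the line side length.

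These are worst-case results, and we have not measured their effect within a branch and bound search. We also leave open whether optimal multipliers can be found in strongly polynomial time, and whether $V\ge0$ and bounded $bN$ alone permit a multiplicative approximation scheme.
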